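# Half-Space Empirical Processes of Polynomially Strong Mixing Sequences Can Be Exponentially Large in the Dimension

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a strictly stationary sequence $\{X_i,\ -\infty<i<\infty\}$ of random vectors in $\mathbb R^p$ with common law $\mu$. Write $\mathscr M_j^k$ for the σ-algebra generated by $X_j,\dots,X_k$. The strong mixing and maximal correlation coefficients are

$$\alpha(k)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \rho(k)=\sup|\operatorname{Corr}(f,g)|,\tag{1}$$

where $A,f$ are $\mathscr M_{-\infty}^0$-measurable and $B,g$ are $\mathscr M_k^\infty$-measurable. Always $\alpha(k)\le\rho(k)$. Since $p$ will vary, we fix the constant in the mixing rate and work with the condition

$$\alpha(k)\le k^{-a}\qquad\text{for all }k\ge1.\tag{2}$$

Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$, and let $W_n=n^{1/2}(\mu_n-\mu)$. Indexed by orthants, $W_n$ is the usual multidimensional empirical process. Indexed by half-spaces, it collects the one-dimensional margins of that process in all coordinate systems. Put

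$$D_n=\sup_{u\in\mathbb R^p,\ t\in\mathbb R}\big|\mu_n\{x:u\cdot x\le t\}-\mu\{x:u\cdot x\le t\}\big|.\tag{3}$$

For orthants and uniform margins, Sen [14] proved weak convergence of $W_n$ under a ϕ-mixing condition that does not involve $p$. Yoshihara [17] proved it when $\alpha(k)=O(k^{-a})$, with $a>5/2$ for $p=1$ and $a>3p/2$ for $p\ge2$. Rio [13, Chapter 7] later showed that $a>1$ suffices for each fixed $p$, and Bücher [6] extended this to the sequential process. These limit theorems do not say how large $n$ must be in terms of $p$. For general classes, such as half-spaces, the polynomial mixing conditions of Andrews and Pollard [1] and Ben Hariz [2] again need an exponent that increases with the dimension of the class. The recent inequalities of Dedecker, Kroll, Merlevède and Wendler [7] are close to those for independent data, but assume geometric mixing.

For independent vectors, by comparison, $ED_n\le K(p/n)^{1/2}$ with an absolute constant $K$ (see [16]). Under β-mixing, and so under ϕ-mixing, coupling along progressions of step $l$ gives $ED_n\le K(pl/n)^{1/2}+\beta(l)$ (cf. [18]). For a given β-mixing rate and a given accuracy, a sample size proportional to $p$ is therefore enough. Han and Wu [8] point out that β-mixing coefficients can deteriorate with the dimension while $\alpha$ and $\rho$ do not. We know of no earlier lower bound showing that $D_n$ really is worse under (2).

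Our purpose is to show that it is exponentially worse. For $a\ge5/2$, the largest value of $n^{1/2}ED_n$ under (2) is exponential in $p/a$, up to a factor $p^2$. Thus, if one wants a bound that holds in all directions at once and is polynomial in $p$, Yoshihara's exponent $3p/2$ can be lowered to order $p/\log p$ and no further. The examples are uniformly distributed on the unit cube. The lower bound uses the supremum over directions, and we do not claim it for orthants with fixed axes.

## 2. Bounds for Empirical Processes

The letters $K$ and $c$ denote positive absolute constants, which may change from line to line. The main result is the following example.

**Theorem 1.** *Let $a\ge1$, $p\ge1$, $n\ge2$ and $L=230\,a(\log n)^2$. There is a strictly stationary sequence $\{X_i\}$, depending on $a,p,n$, such that $\mu$ is the uniform law on $[0,1]^p$, $\rho(k)\le k^{-a}$ for all $k\ge1$, and $\rho(k)\to0$ geometrically. With probability at least $1-1/n$ it satisfies, for all $1\le\nu\le n$,*

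(i) $D_\nu\ge\frac1{20}\,p^{-1/2}e^{-L/p}$;

(ii) $D_\nu\ge\frac1{50}\{L^{-1}\log(p/L)\}^{1/2}$ *if $e^4L\le p\le n$.*

For fixed $a$, the rate $n^{-1/2}$ is thus lost by a power of $n$ once $p$ is a large multiple of $\log n$. When $p$ is of order $(\log n)^2$, the error can be at least of order $1/\log n$. When $p$ is of order $n^\gamma$ with $0<\gamma<1$, it can be at least of order $(\log n)^{-1/2}$.

The next theorem shows that the exponent in (i) has the right order.

**Theorem 2.** *Let $\{X_i\}$ be strictly stationary in $\mathbb R^p$, with any law $\mu$, and let (2) hold with $a\ge5/2$. Then for all $n\ge1$*

$$ED_n\le Kp^2\big\{n^{-1/2}+\exp\big(-ca(\log n)^2/p\big)\big\}.\tag{4}$$

Let $M(p,a)$ be the supremum of $n^{1/2}ED_n$ over all $n$ and all strictly stationary sequences in $\mathbb R^p$ satisfying (2).

**Corollary 1.** *For $a\ge5/2$,*

$$c\,e^{cp/a}\le M(p,a)\le Kp^2e^{Kp/a}.\tag{5}$$

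*Hence, for exponents $a(p)\ge5/2$, the numbers $M(p,a(p))$ are bounded by a polynomial in $p$ if and only if $\liminf a(p)(\log p)/p>0$. Both statements remain true if $\mu$ is required to be uniform on $[0,1]^p$.*

The effect also occurs along a single sequence. For a strictly stationary sequence with values in $[0,1]^{\mathbb N}$, let $D_n(p)$ be the quantity (3) for its first $p$ coordinates. Call the sequence *rapidly mixing* if $\alpha(k)=O(k^{-a})$ for every $a$. Every finite set of its coordinates then satisfies Yoshihara's mixing condition.

**Corollary 2.** (i) *If $p_n=O(\log n)$, every rapidly mixing sequence satisfies $ED_n(p_n)=O(n^{-1/2}(\log n)^2)$.*

(ii) *If $p_n/\log n\to\infty$, there is a rapidly mixing sequence, each term of which has independent uniform coordinates, such that $D_n(p_n)=n^{-o(1)}$ almost surely.*

## 3. Proofs

Lemmas 1–3 construct a stationary sequence over a finite field whose past and future are almost uncorrelated, although $n$ consecutive terms usually span only $O(\log n)$ dimensions. Placed in the cube, these terms lie near a few parallel hyperplanes, as the congruential generators studied by Marsaglia [11] do. The idea of spending a little randomness at each of $\log n$ time scales comes from the generator of Impagliazzo, Nisan and Wigderson [9]. The move-to-front operation on flags appears in Brown [5]. Lemmas 4–6 are used for Theorem 2.

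Let $q$ be a prime. A *flag* is a chain $V=(V_0\subset V_1\subset\dots\subset V_p)$ of subspaces of $\mathbb F_q^p$ with $\dim V_k=k$. We write $\langle\cdot\rangle$ for linear span and put

$$\varepsilon=p^4q^{-1/2}.$$

**Lemma 1.** *Let $p\ge2$. Let $(V,V')$ be a random pair of flags whose law is invariant under $GL_p(\mathbb F_q)$, with $V_k\ne V'_k$ for all $0<k<p$. Then $|\operatorname{Corr}(f(V),g(V'))|\le\varepsilon$ for all $f,g$.*

*Proof.* Both flags are uniformly distributed, and operator norms below refer to $L^2$ of the uniform law. Let $T_k$ average a function over the $q$ flags that differ from the given flag in the $k$-th member only.

We use the following standard form of the Bruhat decomposition (see [10]). The orbits of pairs of flags correspond to permutations $w$ of $p$ letters. If $w=s_{k_1}\cdots s_{k_l}$ is a reduced product of adjacent transpositions, the averaging operator of its orbit is $T_w=T_{k_1}\cdots T_{k_l}$, an average over $q^l$ flags. Here $l\le d=p(p-1)/2$, with equality for the longest permutation $w_0$.

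The law of $(V,V')$ is a mixture of uniform laws on orbits. For each of these orbits every $k$ occurs among $k_1,\dots,k_l$, since otherwise $V_k=V_k'$. It suffices to show that such a $T_w$ has norm at most $\varepsilon$ on functions of mean zero.

Let $Q_k$ be conditional expectation given all members except the $k$-th. Then $(q+1)Q_k=I+qT_k$, so $\|T_k-Q_k\|\le1/q$. If $|j-k|\ge2$, then $Q_j$ and $Q_k$ commute. Given the other members, $(V_k,V_{k+1})$ is a uniform incident point and line in a projective plane of order $q$. The incidence matrix times its transpose is $qI$ plus the matrix of ones, so this pair has maximal correlation $q^{1/2}/(q+1)$. Hence $Q_kQ_{k+1}$ and $Q_{k+1}Q_k$ are both within $q^{-1/2}$ of the conditional expectation given the other members. In all cases,

$$\|Q_jQ_k-Q_kQ_j\|\le2q^{-1/2}.$$

Put $Q=Q_{k_1}\cdots Q_{k_l}$. In $Q_kQ$, move the first factor to the right until it meets another $Q_k$ and is absorbed. This takes at most $d-1$ exchanges, so $\|T_kQ-Q\|\le2dq^{-1/2}$ for every $k$. Since the $T_k$ are contractions,

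$$\|T_{w_0}Q-Q\|\le2d^2q^{-1/2}.$$

There are $\prod_{k\le p}(q^k-1)/(q-1)\le q^d(1-1/q)^{-p}$ flags. So $T_{w_0}$ averages over a fraction at least $1-p/q$ of them, and its norm on functions of mean zero is at most $2p/q$. Finally $\|T_w-Q\|\le d/q$. The required norm is therefore at most $(2d^2+2p+d)q^{-1/2}\le\varepsilon$. ∎

**Lemma 2.** *Let $2\le m<p$ and $h=2^{m-1}$. There are independent, identically distributed $\xi_i$ and variables $R_i=R(\xi_i,\xi_{i-1},\dots)\in\{2,\dots,p\}$ with the following properties. Put $N_0=0$ and, for $i\ge1$,*

$$R_i^*=\min(R_i,N_{i-1}+1),\qquad N_i=\max(N_{i-1},R_i^*).\tag{6}$$

(a) *$P(R_i>m)=(3/4)^{m-1}$, and any $h$ consecutive indices include one with $R_i=p$.*

(b) *If $1\le k<p$ and $R_1,\dots,R_i\le k$, then $N_i<k$.*

(c) *$R_1^*,R_2^*,\dots$ are functions of $\xi_1,\xi_2,\dots$ alone.*

*Proof.* Let $\xi_i=(\xi_{i2},\dots,\xi_{im})$ consist of independent fair bits. Put $\Lambda_2=\mathbb Z$. For $2\le k\le m$, obtain $\Lambda_{k+1}$ from $\Lambda_k$ by deleting every $i$ with $\xi_{ik}=1$ and $\xi_{i'k}=0$, where $i'$ is the predecessor of $i$ in $\Lambda_k$. Put $\Lambda_k=\Lambda_{m+1}$ for $m<k\le p$, and let

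$$R_i=\max\{k\le p:\ i\in\Lambda_k\}.$$

In each of the $m-1$ thinnings a point survives with conditional probability $3/4$. No two consecutive points are deleted, so the largest gap at most doubles. This proves (a).

By (6), $N_i=N_{i-1}+1$ if $R_i>N_{i-1}$, and $N_i=N_{i-1}$ otherwise. In particular, a step with $R_i<k$ cannot raise $N$ above $k-1$.

We prove (b) by induction on $k$. For $k=1$ only $i=0$ is possible. Let $k\ge2$. The interval $[1,i]$ contains no point of $\Lambda_{k+1}$, and so at most one point of $\Lambda_k$. Before that point, or throughout if there is none, $N\le k-2$ by induction. At that point and after it, $N\le k-1$.

For (c), put $t_2=1$ and $t_{k+1}=1+\min(\Lambda_k\cap[t_k,\infty))$ for $2\le k<p$. Every point of $\Lambda_k\cap[t_{k+1},\infty)$ has its predecessor in $[t_k,\infty)$. By induction, $t_k$ and $\Lambda_k\cap[t_k,\infty)$ are functions of $\xi_1,\xi_2,\dots$. These variables therefore determine $\min(R_i,k)$ whenever $i\ge t_k$.

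All indices in $[t_k,t_{k+1})$ except the last have $R_i<k$. Another induction on $k$ gives $N_{i-1}\le k-1$ for $t_k\le i<t_{k+1}$. For such $i$, the value $R_i^*$ depends only on $\min(R_i,k)$ and $N_{i-1}$. For $i\ge t_p$, the value $R_i$ itself is determined. Now (c) follows from (6) by induction on $i$. ∎

**Lemma 3.** *Let $2\le m<p$, $h=2^{m-1}$ and $\varepsilon<1$. There is a strictly stationary sequence $\{Y_i\}$, each term uniform on $\mathbb F_q^p\setminus\{0\}$, such that for all $k,n\ge1$*

$$\rho(k)\le\varepsilon^{\lceil k/h\rceil},\qquad P(\dim\langle Y_1,\dots,Y_n\rangle>m)\le n(3/4)^{m-1}.\tag{7}$$

*Proof.* The *rank* of a vector $y\neq0$ in a flag $V$ is the least $r$ with $y\in V_r$. Define the flag $yV$ by

$$(yV)_k=\langle y\rangle+V_{k-1}\quad(1\le k\le r),\qquad (yV)_k=V_k\quad(k\ge r).$$

Take $\xi=\{\xi_i\}$ and $\{R_i\}$ from Lemma 2. Given $\xi$, run the following Markov chain: choose $Y_i$ uniformly among the vectors of rank $R_i$ in $V^{i-1}$, and put $V^i=Y_iV^{i-1}$. The transitions commute with $GL_p(\mathbb F_q)$, so they preserve the uniform law on flags. We may therefore run the chain for all $i\in\mathbb Z$ with every $V^i$ uniform given $\xi$. Then $\{Y_i\}$ is strictly stationary, and $Y_i$ is uniform on the nonzero vectors.

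If $R_1,\dots,R_n\le m$, then $V_m^0=\dots=V_m^n$, and this space contains $Y_1,\dots,Y_n$. This gives the second part of (7).

*The flag of the future.* Put $U_0=0$ and $U_i=\langle Y_1,\dots,Y_i\rangle$. By induction, the members of $V^i$ are the distinct spaces in the list

$$0,\ \langle Y_i\rangle,\ \langle Y_{i-1},Y_i\rangle,\ \dots,\ U_i,\ U_i+V_1^0,\ \dots,\ U_i+V_p^0.\tag{8}$$

Thus $Y_i\notin U_{i-1}$ exactly when $R_i>\dim U_{i-1}$, and so $\dim U_i=N_i$. By Lemma 2(a), $N_{ph}=p$. Hence the distinct spaces $U_i$ form a flag $V^+$.

Suppose that $V_k^+=V_k^0$ for some $0<k<p$, and take $i$ with $N_i=k$. Then $Y_1,\dots,Y_i\in V_k^0$. So the $k$-th member does not move during these steps, and $R_1,\dots,R_i\le k$. This contradicts Lemma 2(b). Given $\xi$, Lemma 1 therefore applies to $(V^0,V^+)$. It also applies to $(V^{i-1},V^i)$ when $R_i=p$, since $Y_i$ then lies in every nonzero member of $V^i$ and in no proper member of $V^{i-1}$.

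*The law of the future given its flag.* Fix $t\ge ph$, and condition on $\xi$ and on the chain up to time $0$. At step $i$ there are $q^{R_i}-q^{R_i-1}$ choices, whatever the earlier choices were. So $(Y_1,\dots,Y_t)$ is uniform on the set of strings whose successive ranks, starting from $V^0$, are $R_1,\dots,R_t$.

For any string $y_1,\dots,y_t$ of nonzero vectors spanning $\mathbb F_q^p$, define $U_i$ and $V^+$ as above. Define the *inner rank* of $y_i$ to be $\dim U_{i-1}+1$ if $y_i\notin U_{i-1}$, and otherwise the least dimension of a space $\langle y_j,\dots,y_{i-1}\rangle$ containing $y_i$. This definition does not involve $V^0$. By (8), a string with ranks $R_i$ has inner ranks $R_i^*$.

Conversely, the ranks of a string are determined by its inner ranks, $V^+$ and $V^0$. Indeed, the inner ranks give the dimensions of the $U_i$, and $V^+$ then gives the $U_i$ themselves. If $U_i=U_{i-1}$, the rank equals the inner rank. Otherwise, by (8), it is the least dimension of a space $U_{i-1}+V_k^0$ containing $U_i$.

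So if we also condition on $V^+$, then $(Y_1,\dots,Y_t)$ is uniform on the set of *all* strings with flag $V^+$ and inner ranks $R_1^*,\dots,R_t^*$. By Lemma 2(c), this law depends only on $V^+$ and $\xi_1,\xi_2,\dots$.

*The correlation.* Let $f$ be a bounded function of $\{Y_i,\ i\le1-k\}$, and let $g$ be a function of $Y_1,\dots,Y_t$. Given $\xi$, the flag $V^+$ is uniform, so $E(g\mid\xi)$ depends only on $\xi_1,\xi_2,\dots$. Also $E(f\mid\xi)$ depends only on $\xi_0,\xi_{-1},\dots$. These two conditional expectations are independent, whence

$$\operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g\mid\xi).$$

Given $\xi$, the variables $f,V^{1-k},\dots,V^0,V^+,g$ form a Markov chain. By Lemma 2(a), Lemma 1 applies to at least $1+\lfloor(k-1)/h\rfloor=\lceil k/h\rceil$ of its links. Composing the conditional expectation operators gives

$$|\operatorname{Cov}(f,g\mid\xi)|\le\varepsilon^{\lceil k/h\rceil}\{\operatorname{Var}(f\mid\xi)\operatorname{Var}(g\mid\xi)\}^{1/2}.$$

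The first part of (7) follows by the Cauchy–Schwarz inequality and approximation in $L^2$. ∎

**Lemma 4.** *Let $\mathscr A,\mathscr B$ be finite σ-algebras with strong mixing coefficient at most $\alpha$. Let $\eta>0$ and $\kappa=8\alpha/\eta$. There are $A\in\mathscr A$ and $B\in\mathscr B$, each of probability at least $1-\eta$, such that*

$$|\operatorname{Cov}(f1_A,g1_B)|\le2\kappa^{2\min(\theta,1-\theta)}\|f\|_{1/\theta}\|g\|_{1/(1-\theta)}\tag{9}$$

*for all $\mathscr A$-measurable $f$, all $\mathscr B$-measurable $g$ and all $0<\theta<1$.*

*Proof.* We have $|\operatorname{Cov}(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$. Grothendieck's theorem [12, Section 2] states that a real bilinear form on functions on two finite sets, bounded by $C\|f\|_\infty\|g\|_\infty$, is also bounded by $2C\|f\|_{L^2(\pi)}\|g\|_{L^2(\pi')}$ for some probability measures $\pi,\pi'$. Apply it to the atoms of $\mathscr A$ and $\mathscr B$.

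Let $A$ be the union of the atoms on which $\pi\le P/\eta$, and define $B$ in the same way from $\pi'$. Then $P(A^c),P(B^c)\le\eta$, and $|\operatorname{Cov}(f1_A,g1_B)|\le\kappa\|f\|_2\|g\|_2$. The same form has norm at most $2$ on $L^1\times L^\infty$ and on $L^\infty\times L^1$. These three bounds also hold for its complex extension, and the Riesz–Thorin theorem gives (9). ∎

The next lemma replaces the fourth moment bounds of [17] by bounds of order about $a\log n$, valid outside one small event. Its proof adapts the doubling method for ρ-mixing sums (cf. [15]). Write $S_n(C)=n\{\mu_n(C)-\mu(C)\}$.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let (2) hold with $a\ge5/2$, let $n\ge2$, and let $\mathscr G$ be a finite family of Borel sets. There is an event $G$ with $P(G^c)\le8n^{-1/2}$ such that*

$$\|S_n(C)1_G\|_r\le Kr\,n^{1/2}\{\mu(C)^{1/4}+n^{-1/40}\}\tag{10}$$

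*for all $C\in\mathscr G$ and all integers $2\le r\le\max(2,c_0a\log n)$.*

*Proof.* Put $\tau=\mu(C)$ and $z_i=1_C(X_i)-\tau$. For $k\ge1$ we have $|Ez_0z_k|\le\min(\tau,\alpha(k))\le\tau^{1/2}k^{-5/4}$. So a sum of $s$ distinct $z_i$ has variance at most $11s\tau^{1/2}$. This settles $r=2$, for any $G$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $l=\lceil n^{9/20}\rceil$, the last possibly shorter. We treat the odd and the even blocks separately, and intersect the two resulting events. After adding empty blocks, each family has $2^J\le2n^{11/20}$ members.

Group the blocks dyadically. For a group $I$ of $2^j$ blocks, let $S_I$ be the sum of the $z_i$ over $I$. Let $\mathscr A_I$ be generated by the events $\{X_i\in C'\}$ with $i\in I$ and $C'\in\mathscr G$. For a single block let $G_I$ be the sure event. If $I$ has halves $I'$ and $I''$, apply Lemma 4 to $\mathscr A_{I'},\mathscr A_{I''}$ with $\alpha=n^{-9a/20}$ and $\eta=n^{-21/20}$, and put

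$$G_I=G_{I'}\cap G_{I''}\cap A\cap B\in\mathscr A_I.$$

For the whole family, $P(G_I^c)\le2^{J+1}\eta\le4n^{-1/2}$. Since $a\ge5/2$, we have $\kappa\le8n^{-3a/100}$.

Let $3\le r\le c_0a\log n$ and $\gamma=2^{1/22}$. Then $\lambda=\kappa^{2/r}\le4e^{-0.06/c_0}$. Fix $c_0$ so small that $(1+\lambda)^6\le\gamma^{1/2}$. Let $e_j(k)$ be the largest value of $E|S_I|^k1_{G_I}$ over groups of $2^j$ blocks. For $3\le k\le r$, expand $(|S_{I'}|+|S_{I''}|)^k$ and apply (9) with $\theta=s/k$ to the term with exponents $s,k-s$. Since

$$2+2\sum_{s=1}^{k-1}\binom ks\lambda^{\min(s,k-s)}\le2+4\{(1+\lambda)^k-1\}\le2(1+\lambda)^{2k}\le2\gamma^{(k-2)/2},$$

we obtain

$$e_{j+1}(k)\le2\gamma^{(k-2)/2}e_j(k)+\sum_{s=1}^{k-1}\binom ks e_j(s)e_j(k-s).\tag{11}$$

Put $u_j=11\cdot2^jl\tau^{1/2}$ and $v_j=u_j^{1/2}+\gamma^jl$. With $K_1=(1-\gamma^{-1/2})^{-1}$, define $b_1=1$ and $b_k=K_1\sum_{s=1}^{k-1}b_sb_{k-s}$. This is the Catalan recursion, so $b_k\le(4K_1)^k$. We claim that

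$$e_j(1)\le v_j,\qquad e_j(k)\le b_k\,k!\,u_jv_j^{k-2}\quad(2\le k\le r).\tag{12}$$

For $k\le2$ this follows from the variance bound, and for $j=0$ from that bound and $|S_I|\le l$. Proceed by induction on $k$, and for each $k$ on $j$. As $u_j\le v_j^2$, the right side of (11) is at most

$$\{2\gamma^{(k-2)/2}+1/K_1\}\,b_k\,k!\,u_jv_j^{k-2}.$$

Now $u_{j+1}v_{j+1}^{k-2}\ge2\gamma^{k-2}u_jv_j^{k-2}$ and $\gamma^{-1/2}+1/K_1=1$, so (12) follows. Thus $e_J(r)^{1/r}\le Krv_J$. Finally $v_J\le K(n^{1/2}\tau^{1/4}+n^{19/40})$, which gives (10). ∎

The last lemma is the container lemma of Braverman, Kol, Moran and Saxena [4, Theorem 2.6]. They state it for finite sets, so we include a variant of their proof for a general law.

**Lemma 6.** *There is an absolute integer $b\ge1$ with the following property. For every law $\mu$ on $\mathbb R^p$ and $0<\delta\le1$, there is a family $\mathscr N(\delta)$ of at most $(2p/\delta)^{bp}$ Borel sets such that every closed half-space $H$ satisfies $A\subset H\subset B$ and $\mu(B\setminus A)\le\delta$ for some $A,B\in\mathscr N(\delta)$.*

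*Proof.* Put $d=p+1$ and identify $x$ with $(x,1)\in\mathbb R^d$. Half-spaces then have the form $H(\theta)=\{x:\theta\cdot x\ge0\}$ with $\theta\ne0$. For a nonempty set $\Theta$ of at most $d$ vectors, put

$$A(\Theta)=\bigcap_{\theta\in\Theta}H(\theta),\qquad\Gamma(\Theta)=\Big\{x:\min_{\theta\in\Theta}\theta\cdot x<0<\max_{\theta\in\Theta}\theta\cdot x\Big\}.$$

The sets $\Gamma(\Theta)$ have Vapnik–Chervonenkis dimension at most $Kd^3$. By the Vapnik–Chervonenkis inequality for independent samples, some set $\Pi$ of at most $(2p/\delta)^K$ points meets every $\Gamma(\Theta)$ of measure greater than $\delta$. We may suppose that $\Pi$ spans $\mathbb R^d$.

The hyperplanes $\{\theta:\theta\cdot x=0\}$, $x\in\Pi$, divide $\mathbb R^d$ into relatively open cones, called faces. Choose one vector in each nonzero face. By barycentric subdivision, every $\theta\ne0$ is a combination with positive coefficients of the vectors $\Theta$ chosen along some chain of faces. Then

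$$A(\Theta)\subset H(\theta)\subset A(\Theta)\cup\Gamma(\Theta).$$

All of $\Theta$ lies in the closure of one face. Hence $\Gamma(\Theta)$ misses $\Pi$ and has measure at most $\delta$.

The spans of the faces in a maximal chain arise by intersecting $d$ of the hyperplanes in succession. Given its span and the face below it, there are two choices for each face. So there are at most $(2|\Pi|)^d$ maximal chains, and at most $(4|\Pi|)^d$ chains. ∎

*Proof of Theorem 1.* Put $m=1+\lceil7\log n\rceil$. Then $m\le10\log n$ and $n(3/4)^{m-1}\le1/n$.

If $p>n$ or $p<2m$, part (ii) is void and independent vectors satisfy (i). In the first case the sample lies in a hyperplane, so $D_\nu\ge1/2$. In the second case $e^{-L/p}\le1/n$, while $D_\nu\ge1/(2\nu)$.

Now let $2m\le p\le n$. Choose a prime $q$ between $p^84^{ma}$ and $2p^84^{ma}$. Then $\log q\le23a\log n$, and so

$$q^m\le e^L,\qquad q\ge16p^2,\qquad\varepsilon\le(2h)^{-a}.$$

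Take $\{Y_i\}$ from Lemma 3. Replace each $Y_i$ by $0$, independently, with probability $q^{-p}$, and regard the result $Z_i$ as a point of $\{0,\dots,q-1\}^p$. Put

$$X_i=(Z_i+\zeta_i)/q,$$

where the $\zeta_i$ are uniform on $[0,1]^p$ and independent of each other and of everything else. Then $X_i$ is uniform on $[0,1]^p$. Independent randomization of each term does not increase $\rho(k)$. Hence

$$\rho(k)\le(2h)^{-a\lceil k/h\rceil}\le k^{-a}.$$

With probability at least $1-1/n$, the vectors $Z_1,\dots,Z_n$ lie in an $m$-dimensional subspace $U$ of $\mathbb F_q^p$. We work on this event. Suppose that $u\in\mathbb Z^p$ is nonzero, that $\sum|u_j|\le q/4$, and that $u\cdot z\equiv0\pmod q$ for all $z\in U$. We show that, with $|u|$ the Euclidean norm,

$$D_\nu\ge\frac1{20|u|}\qquad(1\le\nu\le n).\tag{13}$$

Each $u\cdot X_i$ with $1\le i\le n$ is within $1/4$ of an integer. So the slabs

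$$\{x:\ j+\tfrac14<u\cdot x<j+\tfrac34\},\qquad j\in\mathbb Z,$$

contain no sample point. Their total measure is $1/2$, because $u\cdot x$ is uniform modulo $1$ under $\mu$. The variance of $u\cdot x$ is $|u|^2/12$, so with probability at least $11/12$ it lies in a fixed interval of length $2|u|$. At most $4|u|$ of the slabs correspond to values in that interval. Some empty slab therefore has measure at least $5/(48|u|)$. That measure is at most $2D_\nu$, which proves (13).

It remains to find a short $u$, which we do by the pigeonhole principle. There are $q^m$ linear forms on $U$. Hence two distinct vectors in $\{0,\dots,\lfloor q^{m/p}\rfloor\}^p$ induce the same form. Their difference satisfies $\sum|u_j|\le pq^{1/2}\le q/4$ and $|u|\le p^{1/2}e^{L/p}$. This proves (i).

For (ii), let $s=\lceil2L/\log(p/L)\rceil$. Since $4\le\log(p/L)\le L$, we have $s\le3L/\log(p/L)\le L$. Thus $\binom ps\ge(p/L)^s\ge e^{2L}>q^m$, and two distinct $0$–$1$ vectors with $s$ ones induce the same form. Their difference satisfies $\sum|u_j|\le p\le q/4$ and $|u|^2\le6L/\log(p/L)$. Now (13) gives (ii). ∎

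*Proof of Theorem 2.* We may suppose that $n\ge2$. Let $I\ge1$ be an integer with $2^I\le2n^{1/2}$, and take $\mathscr N(1)=\{\emptyset,\mathbb R^p\}$. For $1\le i\le I$, let $\mathscr G_i$ consist of the set differences of two members of $\mathscr N(2^{-i})\cup\mathscr N(2^{1-i})$ that have measure at most $2^{1-i}$. Then $|\mathscr G_i|\le4(2^{i+1}p)^{2bp}$.

Given a half-space $H$, take $A_i\subset H\subset B_i$ from $\mathscr N(2^{-i})$ as in Lemma 6. We have

$$S_n(A_I)-n2^{-I}\le S_n(H)\le S_n(B_I)+n2^{-I}.$$

Telescoping along the $A_i$ and the $B_i$ gives

$$nD_n\le n2^{-I}+2\sum_{i=1}^I\max_{C\in\mathscr G_i}|S_n(C)|.$$

Apply Lemma 5 to the union of the $\mathscr G_i$. On $G$, bound each maximum by the corresponding $\ell^r$ norm, and on $G^c$ use $D_n\le1$. Since $n^{-1/40}\le2^{(1-i)/20}$, we get, for every $r$ allowed in Lemma 5,

$$ED_n\le2^{-I}+Kr\,n^{-1/2}\sum_{i=1}^I(2^{i+1}p)^{2bp/r}\,2^{-i/20}.\tag{14}$$

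If $80bp\le c_0a\log n$, take $r=80bp$ and $2^I\ge n^{1/2}$. The sum is at most $Kp^{1/40}$, and (4) follows.

Otherwise take $r=\max(2,\lfloor c_0a\log n\rfloor)\le80bp$, and put $y=r(\log n)/(320bp)$. Then

$$ca(\log n)^2/p\le y\le\tfrac14\log n.$$

It suffices to show that $ED_n\le Kpe^{-y}$. This is trivial if $e^y<4p$. If not, let $I$ be the largest integer with $2^{I+1}p\le e^y$. Then $2^{-I}\le4pe^{-y}$, and $(2^{i+1}p)^{2bp/r}\le n^{1/160}$ for $i\le I$. So the second term of (14) is at most $Kpn^{-1/4}\le Kpe^{-y}$. ∎

*Proof of Corollary 1.* The upper bound follows from (4), since $y/2-cay^2/p\le p/(16ca)$ for every $y$.

Independent uniform vectors with $n=p$ give $M(p,a)\ge p^{1/2}/2$. Put $y=p/(1840a)$. If $y<1$, this already proves the lower bound. If $y\ge1$, choose $n$ with $y\le\log n\le2y$. Then $L/p\le\frac14\log n$, and Theorem 1(i) gives $M(p,a)\ge p^{-1/2}e^{y/4}/40$. Multiplying the two bounds gives $M(p,a)^2\ge e^{y/4}/80$. Only the uniform law was used. ∎

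*Proof of Corollary 2.* (i) Choose $a\ge5/2$ so that $ca\log n\ge p_n$ for large $n$, with $c$ as in (4). Choose an integer $s$ with $\alpha(sk)\le k^{-a}$ for all $k$. Split the sample into $s$ progressions of step $s$, and apply Theorem 2 to each.

(ii) Put $n_j=2^{2^j}$. Choose nondecreasing integers $1\le a_j\le j$ tending to infinity so slowly that, for all large $j$, we have $2^{j+1}a_j^2\le p_n$ whenever $n>n_{j-1}$. Put $d_j=2^ja_j^2$. Take independent sequences from Theorem 1 with $(a,p,n)=(a_j,d_j,n_j)$, $j\ge1$, and list their coordinates one after another.

By the theorem of Csáki and Fischer (see [3, Section 5]), the coefficient $\rho(k)$ of countably many independent sequences taken together is the supremum of their coefficients. For a given $a$, all but finitely many of these are at most $k^{-a}$, and the rest decay geometrically. So the combined sequence is rapidly mixing.

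For large $j$ and $n_{j-1}<n\le n_j$, the first $p_n$ coordinates include the $j$-th sequence. By Theorem 1(i) and the Borel–Cantelli lemma, almost surely for all large $j$ and all such $n$,

$$D_n(p_n)\ge\tfrac1{20}\,d_j^{-1/2}\exp(-230\cdot2^j/a_j)=n^{-o(1)}.\qquad∎$$
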